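# Achieving Partial LP-Consistency with Two Identities

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a partial assignment to the variables of a 0–1 linear program, and suppose that every 0–1 extension of it to a further set $J$ of variables makes the linear programming (LP) relaxation infeasible. Suppose also that $k$ variables in $J$ are forced, meaning that exactly one of their two values is LP-feasible under the assignment. Davarnia, Rajabalizadeh and Hooker showed that level $\max\{|J|-k,1\}$ of the reformulation and linearization technique then excludes the assignment. Their argument rests on the convex hull theorem of Sherali and Adams. We give a self-contained proof that uses only Farkas' lemma and two one-line identities. A weighted sum of the identities is an explicit cut that excludes the assignment. The same calculation shows that their projection algorithm and their cut-generating LP achieve partial LP-consistency.

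**Keywords** Cutting planes · Consistency · Integer programming · Reformulation and linearization · Farkas' lemma

## 1 Introduction

A branch-and-bound search can spend much of its time below nodes that contain no feasible solution. The LP relaxation at such a node may be feasible, so that the mistake comes to light only after further branching. A cutting plane that excludes the partial assignment at the node saves this work.

Davarnia, Rajabalizadeh and Hooker [8] obtain such cuts from the reformulation and linearization technique (RLT). They show that if branching on $r$ more variables would expose the infeasibility, then level $r$ of the RLT excludes the partial assignment. Their key result, Proposition 5.5 of [8], is that a much lower level can suffice. Variables whose values are already forced by the LP relaxation need not be counted, provided that the level is at least one. We call this result the *rank bound*. Statement numbers from [8] refer to its manuscript version.

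The proof in [8] is geometric. It imports the theorem of Sherali and Adams [11] that each block of RLT constraints describes the convex hull of a disjunction. It then supposes that a lifted point survives, and restricts convex combinations to faces of the unit cube, first to determine the forced coordinates and then to reach a contradiction. A further appeal to LP duality leads from this conclusion to a cut.

Our contribution is a proof in which duality does all the work. Farkas' lemma gives one inequality for each infeasible branch. We multiply each inequality by the indicator polynomial of its branch and take a weighted sum, in which every variable outside the partial assignment cancels. The convex hull theorem, the lifted point and the face argument all drop out. The calculation gives the rank bound in full, together with Propositions 5.3, 5.4 and 5.6 of [8], and it displays both the cut and its multipliers.

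Section 2 reviews earlier work, and Section 3 fixes notation. The proof and its consequences appear in Section 4, and Section 5 concludes.

## 2 Related Work

LP-consistency is due to Davarnia and Hooker [7]. Partial LP-consistency, the rank bound and consistency cuts are due to [8], and are used in [9] in a machine learning approach to cut generation. The proof in [8] is the only earlier proof of the rank bound known to us. Its face argument is an instance of the principle that lift-and-project closures commute with restriction to a face. See Cornuéjols and Dubey [5, Lemma 1], and Cornuéjols and Patil [6] for a general treatment. We do not use this principle.

The devices that we do use are known. The observation that an LP-infeasible partial assignment yields a surrogate inequality bounding the distance to it appears in the proof of Proposition 9 in the arXiv version of [7]. We reprove it as Proposition 3.1. The algebra of products of bound factors comes from [11]. Assembling one inequality from certificates for the terms of a disjunction is the basic step of disjunctive programming [2] and lift-and-project [3]. Similar identities are used in proof complexity to simulate resolution [1, Section 4.2] and to extract clauses from a linear inequality [4, Section 10.2]. What we add is the combination of these devices into a direct certificate for the rank bound.

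## 3 Definitions and Background

This section recalls the setting of [8] and records the form of Farkas' lemma that we need.

### 3.1 Partial LP-consistency

Let $N=\{1,\dots,n\}$ and $\mathcal S=\{Ax\le b,\ x\in\{0,1\}^n\}$, where, as in [8], the rows of $Ax\le b$ include the bounds $0\le x_j\le 1$. The LP relaxation $\mathcal S_{\rm LP}$ is the system $Ax\le b$. A *partial assignment* $v_K\in\{0,1\}^K$ gives values to the variables indexed by $K\subseteq N$. It is *consistent* with a constraint set if that set has a solution with $x_K=v_K$. We call it *LP-infeasible* if it is inconsistent with $\mathcal S_{\rm LP}$.

**Definition 3.1** Let $I\subseteq N$ and $1\le r\le n-|I|$. The set $\mathcal S$ has *partial LP-consistency of rank $r$ over $I$* if the following holds for each $J\subseteq N\setminus I$ of size $r$: every $v_I$ consistent with $\mathcal S_{\rm LP}$ has a 0–1 extension $(v_I,v_J)$ consistent with $\mathcal S_{\rm LP}$.

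A *literal* is a function $x_j$ or $1-x_j$. To a partial assignment we attach a sum and a product of literals, its *distance* and its *indicator*:

$$
d(v_K)=\sum_{j\in K:\,v_j=0}x_j+\sum_{j\in K:\,v_j=1}(1-x_j),\qquad
F(v_K)=\prod_{j\in K:\,v_j=1}x_j\prod_{j\in K:\,v_j=0}(1-x_j).
$$

Both are polynomials in $x$. An empty sum is 0 and an empty product is 1.

### 3.2 Reformulation and linearization

To *linearize* a polynomial, reduce it by the rule $x_j^2=x_j$ and write a new variable $y_K$ for each monomial $\prod_{j\in K}x_j$ with $|K|\ge2$. This operation is linear and leaves affine functions unchanged. We write $p\equiv q$ when $p$ and $q$ agree on $\{0,1\}^n$. Such polynomials have the same linearization, because a function on $\{0,1\}^n$ has only one multilinear representation.

For $T\subseteq N$, the block $\mathcal R_T$ consists of the linearizations of

$$
F(t)\,(b-Ax)\ge0,\qquad t\in\{0,1\}^T .
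$$

The following procedure is Algorithm 2 of [8].

> **Algorithm 1** Projection of the level $r$ RLT system
>
> **Input:** $\mathcal S$, a subset $I\subseteq N$, and a level $1\le r\le n$.
> 1. Let $\mathcal R$ be the system consisting of all blocks $\mathcal R_T$ with $|T|=r$.
> 2. Return the set $\widehat{\mathcal S}$ formed by $\mathcal S$ and inequalities that describe the projection of $\mathcal R$ onto $x_I$.

### 3.3 Surrogates

A *surrogate* is an affine function $u^\intercal(b-Ax)$ with $u\ge0$. Since the bounds are among the rows, every literal is a surrogate, and hence so is every distance.

If $s$ is a surrogate and $t\in\{0,1\}^T$, then the linearization of $F(t)s\ge0$ is a nonnegative combination of rows of $\mathcal R_T$. If $|T|\le r$, it is also a nonnegative combination of rows of $\mathcal R$, because $T$ can be enlarged one index at a time by writing $F(t)=F(t)x_j+F(t)(1-x_j)$.

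Our only external tool is Farkas' lemma [10, Section 7.3]: if finitely many affine inequalities $g_i(x)\ge0$ have no common real solution, then some nonnegative combination of the $g_i$ is identically $-1$.

**Proposition 3.1** *If $v_K$ is LP-infeasible, then $M\,d(v_K)-1$ is a surrogate for all sufficiently large $M$.*

*Proof* The system $b-Ax\ge0$, $-d(v_K)\ge0$ has no solution, since a solution would lie in $[0,1]^n$ and so have $x_K=v_K$. Thus $-1=s-\mu\,d(v_K)$ for some surrogate $s$ and some $\mu\ge0$. For $M\ge\mu$, the function $M\,d(v_K)-1=s+(M-\mu)\,d(v_K)$ is a surrogate. □

## 4 Excluding Inconsistent Partial Assignments

We first construct the cut, and then read off the results of [8] from it.

### 4.1 A distance cut

In the next proposition, $J^*$ indexes the forced variables and $T$ indexes the variables on which we still have to branch.

**Proposition 4.1** *Let $I,J^*,T$ be disjoint subsets of $N$, let $k=|J^*|$, and let $\max\{|T|,1\}\le r\le n$. Suppose that the partial assignments $v_I$ and $v_{J^*}$ satisfy the following conditions:*

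*(a) for each $j\in J^*$, the extension of $v_I$ by $x_j=1-v_j$ is LP-infeasible;*

*(b) for each $t\in\{0,1\}^T$, the assignment $(v_I,v_{J^*},t)$ is LP-infeasible.*

*Then, for all sufficiently large $M$, the inequality*

$$
M(kM+1)\,d(v_I)\ \ge\ 1 \tag{4.1}
$$

*is a nonnegative combination of rows of $\mathcal R$. It contains only the variables $x_I$ and is violated by $x_I=v_I$.*

*Proof* Put $D=d(v_I)$. For $j\in J^*$, let $\ell_j=d(v_j)$ be the literal that vanishes at $x_j=v_j$, and put $E=\sum_{j\in J^*}\ell_j$. Then

$$
MD-\ell_j\ \equiv\ \ell_j\,\big[M(D+1-\ell_j)-1\big]+(1-\ell_j)\,\big[MD\big],\qquad j\in J^*, \tag{4.2}
$$

$$
M(D+E)-1\ \equiv\ \sum_{t\in\{0,1\}^T}F(t)\,\big[M\big(D+E+d(t)\big)-1\big]. \tag{4.3}
$$

To check (4.2), set $\ell_j=0$ and then $\ell_j=1$. To check (4.3), note that at a 0–1 point only the term $t=x_T$ survives, and there $F(t)=1$ and $d(t)=0$.

The functions $D+1-\ell_j$ and $D+E+d(t)$ are the distances of the assignments in (a) and (b). By Proposition 3.1, every expression in square brackets is therefore a surrogate when $M>0$ is large. Each is multiplied by an indicator on at most $r$ variables. Hence $MD-\ell_j\ge0$ and $M(D+E)-1\ge0$ are nonnegative combinations of rows of $\mathcal R$. Adding $M$ times each of the former to the latter cancels $E$ and gives (4.1). Finally, $D$ contains only $x_I$ and vanishes at $x_I=v_I$. □

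*Example 4.1* Example 5.3 of [8] concerns the assignment $x_4=1$ and the constraints

$$
\begin{aligned}
2x_1+2x_4&\le3, &\qquad -2x_1-2x_2-2x_3+2x_4&\le1,\\
2x_2+2x_4&\le3, & -2x_1-2x_2+2x_3+2x_4&\le3 .
\end{aligned}
$$

Take $I=\{4\}$, $J^*=\{1,2\}$, $v_1=v_2=0$, $T=\{3\}$ and $M=2$. The four surrogates required for (a) and (b) are exactly the slacks of these four constraints. Identity (4.2) gives $x_j\le2(1-x_4)$ for $j=1,2$, and (4.3) gives $2(1-x_4+x_1+x_2)\ge1$. Together they yield the cut $10(1-x_4)\ge1$ at level 1.

### 4.2 The rank bound

The main result of [8] follows by choosing $J^*$ and $T$.

**Corollary 4.1** *Let $v_I$ be a partial assignment, and let $J\subseteq N\setminus I$ be such that every 0–1 extension of $v_I$ to $I\cup J$ is LP-infeasible.*

*(i) If $J\neq\emptyset$, then $v_I$ lies outside the projection of $\mathcal R_J$ onto $x_I$.*

*(ii) Let $J^*$ consist of those $j\in J$ for which exactly one of the two 0–1 extensions of $v_I$ to $x_j$ is LP-infeasible. If Algorithm 1 is run with $r=\max\{|J|-|J^*|,1\}$, then $v_I$ is inconsistent with $\widehat{\mathcal S}_{\rm LP}$.*

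*Proof* For (i), apply Proposition 4.1 with no forced variables and $T=J$. Only (4.3) is used, and it involves only rows of $\mathcal R_J$. For (ii), let $v_j$ be the LP-feasible value of $x_j$ for each $j\in J^*$, and apply Proposition 4.1 with $T=J\setminus J^*$. In both cases (4.1) holds on the projection and fails at $v_I$. □

Part (i) is Proposition 5.3 of [8]. Part (ii) with $|J|=1$ is Proposition 5.5(i) of [8]. Part (ii) with $J$ of minimum size, denoted there by $J_{\min}$, is Proposition 5.5(ii).

### 4.3 Consistency cuts

The multipliers found above are, after scaling, a feasible solution of the cut-generating LP of [8]. Write $\mathcal R$ as $Gx_I+Hz\le h$, where $z$ collects $x_{N\setminus I}$ and $y$. That LP is

$$
w^*(v_I)=\max\big\{\alpha^\intercal(Gv_I-h)\ :\ \alpha^\intercal H=0,\ \ \alpha^\intercal\mathbf 1\le1,\ \ \alpha\ge0\big\}. \tag{4.4}
$$

When $w^*(v_I)>0$, an optimal solution $\bar\alpha$ gives the *consistency cut* $\bar\alpha^\intercal Gx_I\le\bar\alpha^\intercal h$, which $v_I$ violates. The next statement comprises Propositions 5.4 and 5.6 of [8].

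**Corollary 4.2** *Let $1\le r\le n-|I|$. The output of Algorithm 1 has partial LP-consistency of rank $r$ over $I$. So does the set obtained by adding to $\mathcal S$ one consistency cut for each $v_I\in\{0,1\}^I$ with $w^*(v_I)>0$.*

*Proof* Consider either of the two augmented sets. Let $v_I$ be consistent with its LP relaxation, and let $J\subseteq N\setminus I$ have size $r$.

Suppose that every 0–1 extension of $v_I$ to $I\cup J$ is inconsistent with $\mathcal S_{\rm LP}$. Proposition 4.1, with $J^*=\emptyset$ and $T=J$, gives $\alpha\ge0$ such that $\alpha^\intercal(h-Gx_I-Hz)=M\,d(v_I)-1$ identically. Thus $\alpha^\intercal H=0$ and $\alpha^\intercal(Gv_I-h)=1$. It follows that $v_I$ lies outside the projection of $\mathcal R$ and, by scaling $\alpha$, that $w^*(v_I)>0$. In either case $v_I$ violates an added inequality, a contradiction.

Some solution of $\mathcal S_{\rm LP}$ therefore has $x_I=v_I$ and $x_J\in\{0,1\}^J$. It also satisfies the added inequalities, since these contain only $x_I$ and hold at $v_I$. □

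### 4.4 Successive forcing

Fixing one forced variable may force another. Although this case is not needed for the results of [8], the same identities cover it.

**Corollary 4.3** *In Proposition 4.1, write $J^*=\{j_1,\dots,j_k\}$ and weaken (a) to the following condition:*

*(a′) for $p=1,\dots,k$, the extension of $(v_I,v_{j_1},\dots,v_{j_{p-1}})$ by $x_{j_p}=1-v_{j_p}$ is LP-infeasible.*

*Then the conclusion holds with $M(M+1)^k\,d(v_I)\ge1$ in place of (4.1).*

*Proof* Let $D_p=D+\ell_{j_1}+\dots+\ell_{j_p}$, so that $D_0=D$. Identity (4.2), with $j=j_p$ and with $D_{p-1}$ in place of $D$, derives $(M+1)D_{p-1}-D_p\ge0$. Identity (4.3) derives $MD_k-1\ge0$. Add the former inequalities to the latter with weights $M(M+1)^{k-p}$. The sum telescopes to $M(M+1)^kD-1\ge0$. □

*Example 4.2* For $n\ge4$, let $\mathcal S$ consist of the 0–1 constraints

$$
2x_j-2x_{j-1}\le1\quad(j=2,\dots,n),\qquad 2(x_2+\dots+x_n)\ge1,
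$$

and consider the assignment $x_1=0$. Setting any one of $x_2,\dots,x_n$ to $\frac12$ and all other variables to 0 satisfies $\mathcal S_{\rm LP}$. Hence $J=\{2,\dots,n\}$ is the only set admissible in Corollary 4.1. For $j\ge3$, the point with $x_{j-1}=\frac12$, $x_j=1$ and zeros elsewhere also satisfies $\mathcal S_{\rm LP}$. Thus only $x_2$ is forced, and the rank bound prescribes level $n-2$. Corollary 4.3 applies with $T=\emptyset$ and with $x_2,\dots,x_n$ forced to 0 in turn, so level 1 suffices.

## 5 Conclusion

The rank bound of [8] follows from Farkas' lemma and the identities (4.2) and (4.3). The identities also show why forced variables do not raise the level beyond one. Such a variable enters (4.3) only linearly, and (4.2) cancels it using multipliers of degree one. Once suitable sets $J^*$ and $T$ are known, the cut (4.1) can be computed from $|J^*|+2^{|T|}$ infeasibility certificates in the original variables, without forming the lifted system. We have not tested whether this is useful in computation.

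## References

1. Atserias A, Lauria M, Nordström J (2014) Narrow proofs may be maximally long. arXiv 1409.2731
2. Balas E (1979) Disjunctive programming. Annals of Discrete Mathematics 5:3–51
3. Balas E, Ceria S, Cornuéjols G (1993) A lift-and-project cutting plane algorithm for mixed 0-1 programs. Mathematical Programming 58:295–324
4. Benedetto Proença N, Encz KI, Mastrolilli M (2026) Robust approximation and the arity barrier at width two. arXiv 2609.37417
5. Cornuéjols G, Dubey Y (2023) Branch-and-bound versus lift-and-project relaxations in combinatorial optimization. arXiv 2311.00185
6. Cornuéjols G, Patil V (2026) A hereditary property of cutting plane procedures. arXiv 2609.02038
7. Davarnia D, Hooker JN (2019) Consistency for 0–1 programming. In: Rousseau LM, Stergiou K (eds) CPAIOR Proceedings, Springer, pp 225–240. arXiv 1812.02215
8. Davarnia D, Rajabalizadeh A, Hooker J (2023) Achieving consistency with cutting planes. Mathematical Programming 198:507–537
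9. Rajabalizadeh A, Davarnia D (2023) Solving a class of cut-generating linear programs via machine learning. arXiv 2310.19920
10. Schrijver A (1986) Theory of Linear and Integer Programming. Wiley
11. Sherali HD, Adams WP (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero–one programming problems. SIAM Journal on Discrete Mathematics 3:411–430
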